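# Near-Optimal Query Complexity of Variance-Reduced PCA for Prescribed Spectra and Arbitrary Mini-Batch Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation of the leading eigenvector of an average of $n$ symmetric matrices with bounded variance, each accessed through matrix–vector products. The spectrum is known to lie in a given finite union of intervals of length at least $\delta$, with a gap below the leading eigenvalue. For every such set, we determine the trade-off between sequential iterations and total products, up to factors polylogarithmic in the parameters, including $1/\delta$. The answer is a formula in the Green's function of a blurred copy of the spectrum.

A variance-reduced Krylov method attains the formula from a random start. The matching lower bound holds for all randomized algorithms whose budget is at least one pass over the data, in polynomially large dimension. As a consequence, the speed-up from mini-batching can stop over a polynomial range of batch sizes and then resume. Only products are counted, and the hard instances do not have rank-one components.

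## 1 Introduction

Principal component analysis (PCA) asks for the leading eigenvector $u_1$ of

$$C=\frac1n\sum_{i=1}^nA_i,\qquad\text{where}\qquad \frac1n\sum_{i=1}^n(A_i-C)^2\preceq\sigma^2I. \tag{1}$$

Here $n\ge2$, $\sigma>0$, and the $A_i\in\mathbb R^{d\times d}$ are symmetric. For example, $A_i=a_ia_i^T$ for a data vector $a_i$, or $A_i$ is the covariance matrix of a block of data. A *product* is one evaluation of $A_iv$. An *iteration* is a batch of products, all chosen before any of them is answered.

Let the leading eigenvalue be about one and the eigen-gap be of order $\Delta$. Shamir (2015) introduced variance reduction for PCA, and Xu et al. (2018) combined it with momentum. Kim and Klabjan (2020) obtained the runtime $\tilde O(n+\sigma^2/\Delta^2)$ for a range of batch sizes, with as few as $\tilde O(\Delta^{-1/2})$ iterations. They measure error by a ratio of expectations. Garber et al. (2016) obtained $\tilde O(n+n^{3/4}\sigma^{1/2}\Delta^{-1/2})$ by shift-and-invert, with the stable rank in the role of $\sigma^2$.

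On the side of lower bounds, Simchowitz et al. (2018) showed that $\Delta^{-1/2}\log d$ exact products with $C$ are needed in the worst case. Zhou (2026) proved a lower bound with the factor $n^{3/4}$ for nonconvex finite sums under averaged smoothness.

These rates do not use the location of the remaining eigenvalues. With exact products much more is known. The rate of a Krylov method is governed by the Green's function of a set containing the spectrum (Driscoll et al., 1998), and Chen et al. (2026) prove corresponding lower bounds for linear systems. Rounding errors act by widening eigenvalues into intervals (Greenbaum, 1989; Musco et al., 2018). We give such a theory for sampled products. It tells us how many iterations are needed for a given spectrum and batch size.

**Spectral sets.** Fix $0<\delta\le\Delta\le1/4$. Let $\Omega\subset[0,1]$ be a finite union of closed intervals of length at least $\delta$ such that

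$$\Omega=\Omega^-\cup[1-\Delta,1],\qquad \max\Omega^-=1-2\Delta .$$

An *instance* satisfies (1), has all eigenvalues of $C$ in $\Omega$, and has exactly one of them in $[1-\Delta,1]$. Algorithms know $\Omega$, $n$, $d$ and $\sigma$.

**The formula.** Put $z=1+\Delta$, $\ell=\lceil\log_2(1/\Delta)\rceil$ and $\rho_l=2^l\Delta$. Divide $\Omega$ into the shells

$$\Omega_0=[1-\Delta,1],\qquad \Omega_l=\{x\in\Omega^-:\rho_l\le z-x\le2\rho_l\}\quad(1\le l\le\ell).$$

A *profile* is a vector $r=(r_0,\dots,r_\ell)$ with $0\le r_l\le\rho_l/8$. It defines the blurred spectrum

$$E=\bigcup_lE_l,\qquad E_l=\Omega_l+[-r_l,r_l].$$

Let $G$ be the Green's function of $\mathbb C\setminus E$ with pole at infinity, and let $G_l=G(1+\rho_l)$. With the convention $\sigma^2/0=\infty$, define

$$\mathsf D(r)=\frac1{G_0},\qquad \mathsf T(r)=n+\mathsf D(r)+\sum_{l=0}^{\ell}\frac{G_l}{G_0}\min\Big\{n,\frac{\sigma^2}{r_l^2}\Big\}. \tag{2}$$

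Informally, about $G_l/G_0$ steps are spent on shell $l$. Resolving that shell to precision $r_l$ costs either a mini-batch of size $\sigma^2/r_l^2$ or a full pass. More blur makes the steps cheaper but slows convergence.

Table 1: Iterations and products, without logarithmic factors.

| Method | Eigenvalue information | Iterations | Products |
|---|---|---|---|
| Exact Krylov | the set $\Omega$ | $\mathsf D(0)$ | $n\mathsf D(0)$ |
| VR HB Power (Kim and Klabjan, 2020) | gap | $\Delta^{-1/2}$ or more | $n+\sigma^2/\Delta^2$ |
| Shift-and-invert (Garber et al., 2016) | gap | not analyzed | $n+n^{3/4}\sigma^{1/2}\Delta^{-1/2}$ |
| **VR Krylov (this paper)** | the set $\Omega$ | $\mathsf D(r)$ | $\mathsf T(r)$ |

The contributions are as follows.

1. For every profile, one algorithm uses $\tilde O(\mathsf D(r))$ iterations and $\tilde O(\mathsf T(r))$ products (Theorem 3.4).
2. Conversely, suppose that any randomized algorithm reaches constant overlap with $u_1$ using $D$ iterations and $T\ge n$ products, in polynomially large dimension. Then some profile has $\mathsf D(r)=\tilde O(D)$ and $\mathsf T(r)=\tilde O(T)$ (Theorem 3.8).
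3. In this regime, the optimal number of iterations follows for every batch size from $1$ to $n$ (Corollary 3.9). For some spectra, no algorithm is near-optimal in both iterations and products (Proposition 5.2).

Section 2 describes the algorithm and Section 3 states the analyses. Section 4 discusses the model and Section 5 evaluates two examples. Proofs are in the supplementary material.

## 2 A Stochastic Variance-Reduced Krylov Algorithm

Vectors may be complex, which doubles the number of real products. Put $\gamma=\sigma/\sqrt n$.

### 2.1 Anchored Products

Kim and Klabjan (2020) project the iterate onto one vector whose exact product is known, and sample only the remainder. We use their estimator with a growing orthonormal set of such *anchors*. The anchors are selected by a spectral threshold rule from online PCA (Boutsidis et al., 2015; Karnin and Liberty, 2015).

**Algorithm 1: Anchored products**

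Parameter: a variance $\nu>0$. Start with $P=I$ and $Z=0$. On input $w_t$:

1. Set $Z\leftarrow Z+(\gamma^2/\nu)w_tw_t^*$.
2. While $\|PZP\|>1$, take a top unit eigenvector $a$ of $PZP$, compute $Ca$ exactly, and set $P\leftarrow P-aa^*$.
3. Sample a mini-batch $S_t$ of size $\max\{1,\lceil\sigma^2\|Pw_t\|^2/\nu\rceil\}$ uniformly with replacement.
4. Return $g_t=C(I-P)w_t+|S_t|^{-1}\sum_{i\in S_t}A_iPw_t$.

The first term of $g_t$ is formed from stored products. Each call takes one iteration.

### 2.2 VR Krylov

Call a polynomial $q$ *admissible* if $|q|\le1/2$ on $\Omega$, $|q(z)|\ge2$, and no critical value of $q$ has modulus one. Let $K=\deg q$. Define a measure $\mu$ of mass $K$ on the curve $\{|q|=1\}$ by

$$\int f\,d\mu=\frac1{2\pi}\int_0^{2\pi}\sum_{q(\lambda)=e^{i\theta}}f(\lambda)\,d\theta .$$

For $j\ge1$, let $\mathcal H_j$ be the closure in $L^2(\mu)$ of the functions (polynomial)$/q^k$, $k\ge 1$, that vanish to order at least $j$ at infinity. Spaces of this kind go back to Widom (1969). By Lemma A.2, we can choose unit vectors $e_j\in\mathcal H_j\ominus\mathcal H_{j+1}$ with $e_{j+K}=e_j/q$. For an epoch length $m=kK$, put

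$$h_{tj}=\int\lambda e_j\overline{e_t}\,d\mu,\qquad \mathcal K=\sum_{t\le m}|e_t(z)|^2 .$$

**Algorithm 2: VR Krylov**

Parameters: an admissible $q$ and an integer $k$. Draw a uniformly random unit vector $\tilde w$. Repeat the following $k$ times, then return $\tilde w$.

1. Set $x\leftarrow0$.
2. Run $k$ epochs. In each epoch:
   - Compute $b=\tilde w-(zI-C)x$ exactly. If $b=0$, skip the epoch.
   - Restart Algorithm 1 with $\nu=\|b\|^2/(16\mathcal K)$, and set $w_1=0$.
   - For $t=1,\dots,m-1$, obtain $g_t$ from Algorithm 1 and set
   $$w_{t+1}=\frac1{h_{t,t+1}}\Big(g_t+\frac{\overline{e_t(z)}}{\mathcal K}\,b-\sum_{j=2}^th_{tj}w_j\Big). \tag{3}$$
   - Set $x\leftarrow x+\operatorname{Re}\sum_{t\le m}e_t(z)w_t$.
3. Set $\tilde w\leftarrow x/\|x\|$.

The outer loop is shift-and-invert iteration. Update (3) is a momentum recurrence whose coefficients are adapted to $\Omega$.

## 3 Convergence Analyses

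### 3.1 Notation

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ also hide fixed powers of the logarithms $L$ defined below. We write $\mathbb D(x,s)$ for a closed disc and $\operatorname{dist}(\lambda)$ for the distance from $\lambda$ to $\Omega$.

A set of $J$ *Fekete points* of a compact set maximizes the product of pairwise distances. Its Lagrange polynomials are bounded by one on that set. If the set has at most $J$ points, we take all of them. We use standard potential theory as in Ransford (1995).

### 3.2 VR Krylov

In this subsection $0<\epsilon\le1$ and $L=\log\big(nd(\sigma+\sigma^{-1})/(\delta\epsilon)\big)$.

**Lemma 3.1.** *For adaptively chosen inputs $w_1,\dots,w_m$, the errors $g_t-Cw_t$ of Algorithm 1 have conditional mean zero and conditional mean square at most $\nu$. The number of products is at most*

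$$m+4n\log\det\Big(I+\frac{\gamma^2}{\nu}\sum_tw_tw_t^*\Big).$$

The cost of variance reduction is therefore a determinant. The next lemma supplies a polynomial that will make this determinant small.

**Lemma 3.2.** *For every profile $r$ there is an admissible $q$ such that $K\lesssim L\,\mathsf D(r)$, $\operatorname{dist}\ge e^{-O(L)}$ on $\{|q|=1\}$, and*

$$\int\min\{n,\sigma^2/\operatorname{dist}^2\}\,d\mu\lesssim L^3\,\mathsf T(r).$$

**Lemma 3.3.** *Take this $q$ and $k=\lceil c_0L\rceil$, where $c_0$ is a large absolute constant. Conditionally on the residual $b$ at the start of an epoch, the next residual $b'$ satisfies $\mathbb E\|b'\|^2\le\|b\|^2/4$. The epoch takes $O(L^2\mathsf D(r))$ iterations and an expected $O(L^5\mathsf T(r))$ products.*

Repeating the epoch gives global convergence.

**Theorem 3.4.** *For every $\Omega$ as in Section 1 and every profile $r$, VR Krylov with these parameters and a cutoff on its cost uses $O(L^4\mathsf D(r))$ iterations and $O(L^7\mathsf T(r))$ products. On every instance, its output satisfies $\tan\angle(\tilde w,u_1)\le\epsilon$ with probability at least $2/3$.*

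### 3.3 Lower Bound

In this subsection $T\ge n$, $L=\log\big(T(\sigma+\sigma^{-1})/\delta\big)$, and $d\ge(c_1LT)^5$ for a large absolute constant $c_1$.

A *$(D,T)$-algorithm* is any randomized algorithm that uses at most $D$ iterations and $T$ products and returns a unit vector $\hat w$ with $|u_1^T\hat w|\ge1/2$ with probability at least $2/3$. It may choose indices and vectors arbitrarily. We require success only on $d$-dimensional instances with leading eigenvalue $1$ and $\max_i\|A_i-C\|\le\sigma$. We may assume $D\le T$.

**Lemma 3.5.** *Suppose a $(D,T)$-algorithm exists, and let $\mathcal X\subset\Omega^-$ have $O(L^4)$ points. There are $\Lambda\asymp L^4$ and a polynomial $p$ of degree at most $D$ such that $|p|\le1$ on $\Omega^-$, $|p(1)|\ge e$, and*

$$\log^+|p(\zeta)|\le\Lambda T\Big(\frac1n+\frac{|\zeta-x|^2}{\sigma^2}\Big)\qquad(x\in\mathcal X,\ |\zeta-x|\le30). \tag{4}$$

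Inequality (4) expresses the effect of sampling: the polynomial cannot grow quickly near the spectrum. It holds at only a few test points. The next lemma shows that a few well-chosen points suffice.

**Lemma 3.6.** *Let $Y\subset[z-2\rho,z-\rho]$ be compact, and let $0<s\le\rho$. Let $u\ge0$ be continuous and subharmonic, with $u\le\mathfrak m$ on $\mathbb D(z,7\rho)$. If $u\le\alpha$ on the discs of radius $s$ around $J$ Fekete points of $Y$, then*

$$u\le\alpha+\mathfrak m\,\frac{\log(J\rho/s)}{J}\quad\text{on }Y.$$

A function that is relatively small on every shell can then be compared with the Green's function.

**Lemma 3.7.** *Fix a profile and put $L_0=\log(1/\delta)$. Let $u\ge0$ be continuous and subharmonic on $\mathbb C$, with $u(\zeta)\le D\log|\zeta|+O(1)$ at infinity. Put $\mathfrak m_l=\max_{\mathbb D(z,8\rho_l)}u$. Suppose that $u\le c_2\mathfrak m_l/L_0^2$ on $E_l$ for all $l\ge1$, where $c_2>0$ is a small absolute constant. Then*

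$$\frac{\mathfrak m_0}{G_0}\lesssim L_0D\qquad\text{and}\qquad\frac{\mathfrak m_0}{G_0}\lesssim L_0\frac{\mathfrak m_l}{G_l}\quad(0\le l\le\ell).$$

**Theorem 3.8.** *Let $\Omega$ be as in Section 1, $T\ge n$ and $d\ge(c_1LT)^5$. If a $(D,T)$-algorithm exists, then some profile $r$ satisfies*

$$\mathsf D(r)\lesssim LD,\qquad \mathsf T(r)\lesssim L^8T .$$

For $1\le B\le n$, let $\mathsf I(B)$ be the least integer $D\ge n/B$ such that some algorithm meets the guarantee of Theorem 3.4 in $D$ iterations of at most $B$ products each. The condition $D\ge n/B$ charges every algorithm for one pass.

**Corollary 3.9.** *Suppose $d\ge\big(c_3\,n\Delta^{-1}\log(n(\sigma+\sigma^{-1})/\delta)\big)^5$ for a large absolute constant $c_3$. Then, for $1\le B\le n$,*

$$\mathsf I(B)=\tilde\Theta\Big(\inf_r\big\{\mathsf D(r)+\mathsf T(r)/B\big\}\Big).$$

## 4 Practical Considerations

The results count products and iterations. They do not count the computation of $q$ and $h_{tj}$, which is independent of the data. They also do not count the vector operations in (3) or in selecting anchors. Recurrence (3) stores the whole epoch. The algorithm needs $\Omega$ and $\sigma$, so it is not parameter-free.

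Theorem 3.4 applies to $A_i=a_ia_i^T$, where a product costs $O(d)$ operations. Theorem 3.8 uses general symmetric components. Some such restriction is necessary in this model, because one generic product reveals a rank-one component. If $\Omega\subset[\sigma,1]$, the hard components are positive semidefinite and hence are covariance matrices of blocks of data.

## 5 Examples

Both examples assume the dimension bound of Corollary 3.9.

### 5.1 Only the Gap Is Known

**Proposition 5.1.** *If $\Omega^-=[0,1-2\Delta]$, $\delta=\Delta$ and $\sigma\le\sqrt n$, then*

$$\mathsf I(B)=\tilde\Theta\Big(\frac1{\sqrt\Delta}+\frac{n+n^{3/4}\sigma^{1/2}\Delta^{-1/2}}{B}\Big).$$

Here the speed-up is linear in $B$ until the iteration count of exact Krylov methods is reached.

### 5.2 A Clustered Spectrum

The next spectrum is modeled on the finite-precision example of Musco et al. (2018). Let $\ell$ be large and even, and put $\Delta=2^{-\ell}$, $\sigma=1$, $n=\Delta^{-2}$ and $\delta=\Delta^{\ell^5+1}$. Let $I_1,\dots,I_\ell$ be the shells of $[0,1-2\Delta]$.

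The set $\Omega^-$ consists of two parts. For $l\le\ell/2$, it contains all of $I_l$. For $l>\ell/2$, it contains a subinterval of $I_l$ of length $\delta$ at each of $\ell^4$ Fekete points of $I_l$.

**Proposition 5.2.** *For this spectrum,*

$$\mathsf I(B)=\begin{cases}\tilde\Theta(n/B),&1\le B\le n^{3/4},\\ \tilde\Theta(n^{1/4}),&n^{3/4}\le B\le n^{7/8},\\ \tilde\Theta(n^{9/8}/B),&n^{7/8}\le B\le n.\end{cases}$$

Thus $\tilde O(n)$ products suffice, and so do $\tilde O(n^{1/8})$ iterations, but no algorithm achieves both.

## 6 Conclusion

In the product model, in high dimension and with a budget of at least one pass, formula (2) gives the attainable pairs of iterations and products for PCA up to logarithmic factors. Sampling blurs the spectrum, and the batch sizes determine the blur at each distance from the leading eigenvalue. Whether larger batches preserve the optimal runtime depends on the shape of the spectrum. Attaining (2) without knowing $\Omega$, or with short recurrences, remains open.

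## A Supplementary Material

Throughout, $M=e^L$, with $L$ as in the relevant subsection. The letter $c$ denotes a small positive absolute constant that may change between occurrences.

### A.1 Main Results

#### A.1.1 VR Krylov

**Proof of Lemma 3.1.** The mean and variance follow from (1) and the choice of $|S_t|$.

Put $y_t=\gamma w_t/\sqrt\nu$, and let $Z_t$ and $P_t$ be the matrices after call $t$. Since $\|P_t(I+Z_t)P_t\|\le2$, we have $P_t\preceq2(I+Z_t)^{-1}$. Therefore

$$|S_t|\le1+n\|P_ty_t\|^2\le1+2n\,y_t^*(I+Z_t)^{-1}y_t\le1+2n\log\frac{\det(I+Z_t)}{\det(I+Z_{t-1})}.$$

These bounds telescope.

To count anchors, consider the nonnegative quantity $\log\det(I+PZP)$. Each anchor lowers it by at least $\log2$. Adding $yy^*$ to $Z$ raises it by $\log(1+\beta)$, where

$$\beta=\max_{v\in\operatorname{range}P}\big(2\operatorname{Re}v^*y-v^*(I+Z)v\big)\le y^*(I+Z)^{-1}y .$$

The total increase is thus at most $\log\det(I+Z_m)$. Hence there are at most $\log_2\det(I+Z_m)$ anchors, each costing $n$ products. ∎

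**Proof of Lemma 3.2.** We build a subharmonic function that vanishes near $\Omega$, and then a polynomial below it.

Let $\psi_l$ be the escape probabilities of Lemma A.1. Put $\tau=c/L$ and $a=c_4L/G_0$, with $c_4$ a large constant. Define

$$v=a\Big(G-\tau\sum_{l=0}^\ell G_l\psi_l\Big)^+ .$$

Each $\psi_l$ is superharmonic off $E$, and $\psi_0\equiv1$. So $v$ vanishes near $E$, is subharmonic on $\mathbb C$, and satisfies $0\le v\le aG$.

On $\mathbb D(z,\Delta/4)$, Lemma A.1 gives $G\ge\frac57G_0$ and $G_l\psi_l\lesssim G_0$. Hence $v\ge aG_0/2$ on this disc.

Next, $v$ vanishes within distance

$$s_l=c\max\{\tau r_l,\ \delta\tau^2\Delta\}$$

of any $x\in\Omega_l$. Indeed, $\psi_l=1$ there, so it suffices to check $G\le\tau G_l$. For the first term of the maximum, this follows from Lemma A.1(c). For the second, compare $E$ with an interval of length $\delta$ containing $x$. This gives $G(\zeta)\lesssim\sqrt{|\zeta-x|/\delta}$, while $G_l\gtrsim\sqrt\Delta$.

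We now use Theorem 4.4.2 of Hörmander (1990). For subharmonic $v$ and $\int|f|^2e^{-2v}<\infty$, the equation $\bar\partial y=f$ has a solution with

$$\int|y|^2e^{-2v}(1+|\zeta|^2)^{-2}\le\int|f|^2e^{-2v}.$$

Let $\eta$ be a smooth cutoff supported in $\mathbb D(z,\Delta/4)$, equal to one on $\mathbb D(z,\Delta/8)$, with gradient $O(1/\Delta)$. Take $f=\bar\partial\eta/(\zeta-z)$. Then $q_0=\eta-(\zeta-z)y$ is entire, $q_0(z)=1$, and

$$\int|q_0|^2e^{-2v}(1+|\zeta|^2)^{-3}\le M^{O(1)}e^{-aG_0}.$$

Let $q$ be $q_0$ times a constant in $[2,3]$, and let $s=\frac12\min_ls_l\ge M^{-O(1)}$. For large $c_4$, the sub-mean inequality gives

$$|q(\zeta)|\le10^{-3}(1+|\zeta|)^3\exp\big(\max_{\mathbb D(\zeta,s)}v\big). \tag{5}$$

Thus $q$ is a polynomial of degree at most $a+3$, and $|q|\le1/2$ within $s_l/2$ of $\Omega_l$. Choose the constant so that no critical value has modulus one. Then $q$ is admissible and the first two claims hold.

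Since $\log^+|q|$ is the mean of $\log|q-e^{i\theta}|$, its Riesz measure is $\mu$. Jensen's formula, (5) and Lemma A.1(a) give

$$\mu(\mathbb D(z,4\rho_l))\lesssim aG_l,\qquad \mu(\mathbb C)\lesssim aG_\ell .$$

Consider a point $\lambda$ of the curve whose nearest point of $\Omega$ lies in $\Omega_l$. If $|\lambda-z|\le4\rho_l$, assign $\lambda$ to $l$. Otherwise $\operatorname{dist}(\lambda)\ge|\lambda-z|/2$. In that case assign $\lambda$ to the least $j$ with $|\lambda-z|\le4\rho_j$, or to $\ell$ if there is none.

The points assigned to an index $j$ have mass $O(aG_j)$ and satisfy $\operatorname{dist}\gtrsim\tau r_j$. The integral in the lemma is therefore at most a constant times

$$\tau^{-2}\sum_jaG_j\min\{n,\sigma^2/r_j^2\}\lesssim L^3\mathsf T(r).\qquad∎$$

**Proof of Lemma 3.3.** Put $\xi_t=g_t-Cw_t$ for $t<m$, and $\xi_m=0$. Define the vector-valued functions

$$\Xi(\lambda)=\sum_{t\le m}\Big(\frac{\overline{e_t(z)}}{\mathcal K}b+\xi_t\Big)e_t(\lambda),\qquad\Phi(\lambda)=(\lambda I-C)^{-1}\Xi(\lambda).$$

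By Lemma A.2(a), the entries of $\Phi$ lie in $\mathcal H_2$. Comparing coefficients of $e_t$ in $\lambda\Phi=C\Phi+\Xi$ gives exactly (3). So the first $m$ coefficients of $\Phi$ are $w_1,\dots,w_m$.

The $\xi_t$ are martingale differences. By Lemma A.2(b) and Cauchy–Schwarz,

$$\mathbb E\|\Xi(\lambda)\|^2\le k\|b\|^2/\mathcal K+k\nu=17k\nu\qquad\mu\text{-a.e.} \tag{6}$$

*Residual.* We have $(zI-C)\Phi(z)=b+\sum_te_t(z)\xi_t$. The last sum has mean square at most $\mathcal K\nu=\|b\|^2/16$.

Because $e_{j+K}=e_j/q$ and $|q(z)|\ge2$, we have $\sum_{t>m}|e_t(z)|^2\le2\cdot4^{-k}\mathcal K$. Together with (6) and $\operatorname{dist}\ge M^{-O(1)}$, this yields

$$\mathbb E\Big\|\Phi(z)-\sum_{t\le m}e_t(z)w_t\Big\|^2\le4^{-k}k\,M^{O(1)}\|b\|^2 .$$

For large $c_0$, the two estimates give $\mathbb E\|b'\|^2\le\|b\|^2/4$. Taking the real part does not increase the residual.

*Cost.* Let $\chi=\min\{1,\operatorname{dist}/\gamma\}$, and let $\Sigma\preceq I$ be the matrix of Lemma A.2(c). For each vector $u_j$ of an orthonormal eigenbasis of $C$, put $y_j=(u_j^Tw_t)_{t\le m}\in\mathbb C^m$. Set $W=(\gamma^2/\nu)\sum_jy_jy_j^*$.

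The determinant in Lemma 3.1 equals $\det(I+W)$, and

$$\log\det(I+W)\le\log\det(\Sigma^{-1}+W)\le-\log\det\Sigma+\operatorname{tr}(\Sigma W).$$

The first term is $2k\int\log^+(\gamma/\operatorname{dist})\,d\mu\lesssim kL\,\mu\{\operatorname{dist}<\gamma\}$.

For the second term, the definition of $\Sigma$ gives $y_j^*\Sigma y_j\le\int\chi^2|u_j^T\Phi|^2d\mu$. By (6),

$$\mathbb E\operatorname{tr}(\Sigma W)\le17k\int\min\{1,\gamma^2/\operatorname{dist}^2\}\,d\mu .$$

Since $n\gamma^2=\sigma^2$, the expected number of products is at most a constant times

$$n+m+kL\int\min\{n,\sigma^2/\operatorname{dist}^2\}\,d\mu\lesssim L^5\mathsf T(r).$$

The number of iterations is at most $m=kK\lesssim L^2\mathsf D(r)$. ∎

**Proof of Theorem 3.4.** Let $\theta$ be the angle between the lines of $\tilde w$ and $u_1$. With probability at least $0.9$, initially $\cos\theta\ge c/\sqrt d$. By Lemma 3.3 and Markov's inequality, with probability at least $0.9$ all $k$ solves end with residual at most $\eta=c\epsilon/(100\sqrt d)$.

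The second eigenvalue of $(zI-C)^{-1}$ is at most $2/3$ of the first. On these events, each outer step therefore gives

$$\tan\theta'\le\frac23\cdot\frac{\sin\theta+\eta}{\cos\theta-\eta}\le\frac34\tan\theta+\frac\epsilon8 ,$$

and preserves $\cos\theta\ge c/\sqrt d$. After $k$ steps, $\tan\theta\le\epsilon$.

There are $k^2$ epochs. Stopping at ten times the bound on the expected cost adds failure probability at most $0.1$. ∎

#### A.1.2 Lower Bound

**Proof of Lemma 3.5.**

*The instance.* Put $\delta'=\min\{\delta,\gamma\}$ and $\varsigma=\delta'/(8T)$. For each $x\in\mathcal X$, choose an interval of length $\delta'$ in $\Omega^-$ that contains $x$. Let $\mathcal A_x$ consist of $8T$ points of the grid $\varsigma\mathbb Z$ in this interval. Let $\mathcal A$ be the union of the $\mathcal A_x$ with $T+1$ Fekete points of $\Omega^-$. Its size is $\kappa\lesssim L^4T$.

Let $C$ have the simple eigenvalue $1$, with the other $d-1$ eigenvalues divided as evenly as possible among $\mathcal A$. Write $P_a$ for its spectral projectors. Let $X_1,\dots,X_n$ have independent $N(0,1/d)$ entries, and set

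$$W_i=X_i+X_i^T,\qquad A_i=C+\frac\sigma5\Big(W_i-\frac1n\sum_jW_j\Big). \tag{7}$$

Run the algorithm on $OA_iO^T$, where $O$ is a Haar orthogonal matrix, and express its output in the original coordinates.

With $s=\sqrt2\sigma/5$, Lemma A.3 provides a $d\times(2T+1)$ matrix $\Gamma$ with independent $N(0,1/d)$ entries, matrices $Y,Q,V,N$, and a vector $f$ such that

$$Y=CQ+s\Gamma V,\qquad Q=YN,\qquad V^TV=I-Q^TQ/n,\qquad\hat w=Yf. \tag{8}$$

Here $\|Q\|_F^2=T$, the matrix $N$ is strictly upper triangular, and $N^{D+1}=0$.

The singular values of an $m_1\times m_2$ standard Gaussian matrix, $m_1\ge m_2$, lie in $\sqrt{m_1}\pm(\sqrt{m_2}+t)$ except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). This and Markov's inequality show that, with probability at least $0.9$,

$$\max_i\|A_i-C\|\le\sigma,\qquad\|\Gamma\|\le3,\qquad\|u_1^T\Gamma\|^2\le60T/d,$$

$$\|P_a\Gamma\beta\|\ge\frac{\|\beta\|}{2\sqrt\kappa}\quad\text{for all }a\in\mathcal A\text{ and all }\beta .$$

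Fix an outcome where these bounds hold and the algorithm succeeds. The rest of the proof is deterministic.

*The polynomial.* Let $R(\zeta)=(I-\zeta N)^{-1}$, a matrix polynomial of degree at most $D$. By (8), every eigenvalue $a$ of $C$ satisfies

$$P_aY=sP_a\Gamma VR(a). \tag{9}$$

Thus $F(\zeta)=sVR(\zeta)f$ satisfies $\|F\|\le2\sqrt\kappa$ on $\mathcal A$ and $\|F(1)\|\ge\frac12\sqrt{d/(60T)}$. Define

$$p(\zeta)=\frac{F(1)^TF(\zeta)}{2\sqrt\kappa\,(T+1)\|F(1)\|}=\omega^TR(\zeta)f,\qquad\text{where }\|\omega\|\le s .$$

Interpolation at the Fekete points gives $|p|\le1$ on $\Omega^-$. The bound on $d$ gives $|p(1)|\ge e$.

*Directions in which the noise cancels.* Let $U$ be spanned by the eigenvectors of $Q^TQ$ with eigenvalue greater than $n/2$. Then $\dim U\le2T/n$. Let $\Pi$ be the projector onto $U^\perp$. By (8),

$$\|Q\|\le\sqrt n,\qquad\|\Pi\alpha\|\le\sqrt2\|V\alpha\|\ \text{ for all }\alpha,\qquad\|Q\alpha\|\ge\|\alpha\|\ \text{ for }\alpha\in U.$$

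Let $\Pi_Q$ be the projector onto $QU$. Call a grid point $a\in\mathcal A$ *regular* if

$$\sum_{|a'-a|<\varsigma/2}\operatorname{tr}(P_{a'}\Pi_Q)\le\tfrac12 .$$

At most $2\dim U\le2T$ grid points are not regular. So each $\mathcal A_x$ contains at least $6T$ regular points. Since $\|Q\|_F^2=T$, one of them, say $a$, has $\|P_aQ\|_F^2\le1/6$. Multiplying (9) by $N$ gives

$$\|\Pi R(a)N\|_F^2\lesssim\kappa/\sigma^2 . \tag{10}$$

We also need a crude bound without $\Pi$. For any $\alpha$, let

$$\beta=\|(Y-aQ)\alpha\|=\|(C-aI)Q\alpha+s\Gamma V\alpha\|.$$

Applying $P_a$ gives $\|V\alpha\|\le2\sqrt\kappa\beta/s$. Hence $\|\Pi\alpha\|$, $\|(C-aI)Q\alpha\|$ and $\|(C-aI)Q(I-\Pi)\alpha\|$ are all at most $M^{O(1)}\beta$.

Regularity gives $\|(C-aI)v\|\ge\varsigma\|v\|/3$ for $v\in QU$. It follows that $\|\alpha\|\le M^{O(1)}\beta$. Since $(Y-aQ)R(a)=Y$, we obtain

$$\|R(a)f\|+\|R(a)N\|\le M^{O(1)}. \tag{11}$$

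*Growth.* The last step is a determinant estimate in the spirit of Carleman's inequality. Let $|\zeta-x|\le30$, $|\vartheta|=1$ and $H=(\zeta-a)R(a)N$. The matrix $H$ is strictly upper triangular, so $\det(I+H)=1$. The matrix determinant lemma gives

$$1+\vartheta p(\zeta)=\det\big(I-H+\vartheta R(a)f\omega^T\big)\det(I+H)=\det\big(I-(\Pi H)^2+H'\big).$$

Here $H'$ has rank at most $2\dim U+1$, because

$$H^2-(\Pi H)^2=(I-\Pi)H^2+\Pi H(I-\Pi)H.$$

By (11), both $H$ and $H'$ have norm at most $M^{O(1)}$.

Now use $|\det(I+X)|\le\prod_i(1+s_i(X))$, where the $s_i$ are singular values. Bound the first $\operatorname{rank}H'$ of them by $M^{O(1)}$. By Weyl's inequalities, the others sum to at most the trace norm of $(\Pi H)^2$, which is at most $\|\Pi H\|_F^2$. Maximizing over $\vartheta$ and using (10),

$$\log(1+|p(\zeta)|)\lesssim LT/n+|\zeta-a|^2\kappa/\sigma^2 .$$

Since $|a-x|\le\gamma=\sigma/\sqrt n$, this proves (4). ∎

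**Proof of Lemma 3.6.** Assume $Y$ has more than $J$ points, since otherwise the claim is immediate. Let $x_1,\dots,x_J$ be the Fekete points. Put $f(\zeta)=\prod_j(\zeta-x_j)$ and $H=\max_Y|f|\le\rho^J$.

The bound on the Lagrange polynomials gives $|f'(x_j)|\ge H/\rho$. The partial fraction expansion of $1/f$ then gives $|f|\ge H'=Hs/(J\rho)$ outside the small discs. On the circle $|\zeta-z|=7\rho$, we have $|f|\ge5^JH$.

So $\log(|f|/H')/(J\log5)$ is harmonic and nonnegative outside the small discs, and is at least one on that circle. The maximum principle gives

$$u\le\alpha+\mathfrak m\,\frac{\log(|f|/H')}{J\log5}$$

in the region between them. Since $|f|\le H$ on $Y$, the claim follows. ∎

**Proof of Lemma 3.7.** Brownian motion started on $|\zeta-z|=8\Delta$ hits the interval $[1-2\Delta-\delta,1-2\Delta]\subset E$ before $E_0$ with probability at least $c/L_0$. To see this, put $x^*=1-2\Delta$ and consider three stages:

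- With constant probability, the path reaches $\mathbb D(x^*,\Delta/4)$ before $E_0$.
- With probability $\gtrsim1/L_0$, it then reaches $\mathbb D(x^*,\delta/4)$ before leaving $\mathbb D(x^*,\Delta/2)$.
- With constant probability, it then hits the interval before leaving $\mathbb D(x^*,\delta/2)$.

Consequently, from any point with $|\zeta-z|\ge8\Delta$, the first point of $E$ to be hit lies in $E_0$ with probability at most $1-c/L_0$.

Fix $l$. Let $A=\max_{j\le l}\mathfrak m_j/G_j$, attained at $j=k$. Choose $\zeta$ with $|\zeta-z|=8\rho_k$ and $u(\zeta)=\mathfrak m_k$. Stop Brownian motion from $\zeta$ when it hits $E$ or the circle of radius $8\rho_l$ about $z$. Then $\mathfrak m_k$ is at most the expected value of $u$ at the stopping point. By Lemma A.1(b), the contributions are as follows:

- $E_0$ contributes at most $(1-c/L_0)\mathfrak m_k$.
- Each $E_j$ with $1\le j\le l$ contributes $O(c_2L_0^{-2}\mathfrak m_jG_k/G_j)=O(c_2L_0^{-2}\mathfrak m_k)$.
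- The remaining stopping points contribute $O(\mathfrak m_lG_k/G_l)$.

There are $O(L_0)$ shells. For small $c_2$, rearranging gives $\mathfrak m_k/L_0\lesssim\mathfrak m_lG_k/G_l$. Thus $A\lesssim L_0\mathfrak m_l/G_l$, which proves the second claim.

For the first claim, take $l=\ell$ and stop only on $E$. The function $u-DG$ is subharmonic off $E$ and bounded above. The same argument applies with the third contribution replaced by $DG(\zeta)\lesssim DG_k$. ∎

**Proof of Theorem 3.8.** Let $J=\lceil c_5L^3\rceil$, with $c_5$ large. Let $\mathcal X$ consist of the point $1-2\Delta$ and $J$ Fekete points of each $\Omega_l$ with $l\ge1$. Take $p$ from Lemma 3.5 and put $u=\log^+|p|$. Define $\mathfrak m_l$ as in Lemma 3.7, so that $\mathfrak m_0\ge1$.

With $\tau=c_2/L^2$, set $r_0=0$ and, for $l\ge1$,

$$r_l=\begin{cases}0,&\text{if }\tau\mathfrak m_l\le4\Lambda T/n,\\[2pt] \min\Big\{\dfrac{\rho_l}8,\ \dfrac\sigma4\sqrt{\dfrac{\tau\mathfrak m_l}{\Lambda T}}\Big\},&\text{otherwise.}\end{cases}$$

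We claim that $u\le\tau\mathfrak m_l$ on $E_l$ for $l\ge1$. If $r_l=0$, then $u=0$ there.

Otherwise $r_l\ge M^{-O(1)}$, and (4) gives $u\le\tau\mathfrak m_l/2$ within $2r_l$ of the Fekete points of $\Omega_l$. For each real $t$ with $|t|\le r_l$, apply Lemma 3.6 to $u(\cdot+t)$ with $s=r_l$. This gives $u\le\tau\mathfrak m_l/2+O(\mathfrak m_lL/J)\le\tau\mathfrak m_l$ on $E_l$, as claimed.

Lemma 3.7 now gives $\mathsf D(r)\lesssim LD$ and $G_l/G_0\lesssim L\mathfrak m_l$. It remains to show that, for $l\ge 1$,

$$\mathfrak m_l\min\{n,\sigma^2/r_l^2\}\lesssim\Lambda T/\tau .$$

This follows from the definition of $r_l$ unless $r_l=\rho_l/8$. In that case, (4) at $x=1-2\Delta$ gives $\mathfrak m_l\lesssim\Lambda T(1/n+\rho_l^2/\sigma^2)$, which suffices.

The term $l=0$ of (2) is at most $n\le T$. Summing over the $O(L)$ shells gives $\mathsf T(r)\lesssim L^8T$. ∎

**Proof of Corollary 3.9.** An algorithm with $D$ iterations and $T$ products can be run in $D+T/B$ iterations of size at most $B$. With Theorem 3.4, this gives the upper bound.

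For the lower bound, we may assume $\mathsf I(B)\le\mathsf D(0)+\mathsf T(0)/B$. By Lemma A.1(a), $T=B\,\mathsf I(B)$ then satisfies $n\le T\lesssim n/\Delta$. So Theorem 3.8 applies with $D=\mathsf I(B)$. ∎

#### A.1.3 Examples

**Proof of Proposition 5.1.** Every profile satisfies $[0,1-2\Delta]\subset E\subset[-1/4,1+\Delta/8]$. Hence $G_l\asymp\sqrt{\rho_l}$ and $\mathsf D(r)\asymp\Delta^{-1/2}$. Up to constants, $\mathsf T$ is minimized by $r_l=\rho_l/8$. The sum in (2) is then of order

$$\sum_l2^{l/2}\min\{n,\sigma^2/\rho_l^2\}.$$

This is of order $n\sqrt{\gamma/\Delta}$ if $\Delta\le\gamma\le1$, and is $O(n)$ if $\gamma<\Delta$. Apply Corollary 3.9. ∎

**Proof of Proposition 5.2.** We exhibit two profiles and show that every other profile is dominated by one of them, up to logarithms.

*Full blur.* For $r_l=\rho_l/8$, Lemma A.1(a) gives $\mathsf D\lesssim\Delta^{-1/2}$ and $\mathsf T\lesssim n+\sum_l2^l/\rho_l^2\lesssim n$.

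*No blur.* Let $x_1,\dots,x_J$, with $J\le\ell^5$, be all the chosen Fekete points. Put $y^*=2\sqrt\Delta-\Delta$ and

$$\phi(x)=(1-x)\prod_j\Big(1-\frac{1-x}{1-x_j}\Big)^2 .$$

Since $1-x_j\ge y^*$, the polynomial $\phi$ maps $[1-y^*,1]$ into $[0,y^*]$. On each small interval, $0\le\phi\le\delta^2(y^*)^{-2J}\le y^*$. Also $\phi(z)\le-\Delta$.

Pulling back the Green's function of $[0,y^*]$ by $\phi$ gives $G_0\gtrsim\Delta^{1/4}/J$. Since $G_l\lesssim\ell$, we get $\mathsf D(0)=\tilde O(\Delta^{-1/4})$ and $\mathsf T(0)=\tilde O(n\Delta^{-1/4})$.

*An arbitrary profile.* The set $E$ contains $[1-y^*,1-2\Delta]$. Comparison with this interval gives $G_{\ell/2}\lesssim1$. The square-root estimate at the tip of a slit gives $G_0\lesssim\Delta^{1/4}G_{\ell/2}$.

So if $r_l<\Delta$ for some $l>\ell/2$, then $\mathsf D\gtrsim\Delta^{-1/4}$ and $\mathsf T\ge nG_l/G_0\gtrsim n\Delta^{-1/4}$.

Suppose instead that $r_l\ge\Delta$ for all $l>\ell/2$. Put $u=G$, with $\mathfrak m_l$ as in Lemma 3.7. By Lemma A.1(c), $u\lesssim\Delta\mathfrak m_l$ within $\Delta^2$ of the Fekete points of $I_l$. Lemma 3.6 gives $u\lesssim\mathfrak m_l/\ell^3$ on $I_l$. For $l\le\ell/2$, we have $u=0$ on $I_l$.

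Apply Lemma 3.7 to this $u$, with $D=1$, for the spectral set of Proposition 5.1 and its zero profile. This gives $u(z)\lesssim\ell\sqrt\Delta$. Hence $\mathsf D\gtrsim\Delta^{-1/2}/\ell$, and $\mathsf T\ge n$ always holds.

Corollary 3.9 now yields $\mathsf I(B)=\tilde\Theta\big(\min\{n^{1/4}+n/B,\ n^{9/8}/B\}\big)$. ∎

### A.2 Technical Lemmas

Part (b) of the next lemma is a variant of an estimate of Benedicks (1980).

**Lemma A.1.** *Fix a profile.*

*(a) We have $G(\zeta)\le G(z+|\zeta-z|)$, and $G(\zeta)\ge G(\operatorname{Re}\zeta)$ when $\operatorname{Re}\zeta\ge1+\Delta/8$. For $t>\Delta/8$, the function $G(1+t)$ increases and $G(1+t)/(t-\Delta/8)$ does not increase. In particular, $G_j\le G_l\lesssim2^{l-j}G_j$ for $j\le l$, and $G(z+t\rho_l)\asymp G_l$ for $1/8\le t\le10$. Moreover, $\sqrt\Delta\lesssim G_0\lesssim1\lesssim G_\ell\lesssim\ell$.*

*(b) Let $\psi_j(\zeta)$ be the probability that Brownian motion from $\zeta$ reaches $\{|\cdot-z|\ge\rho_j/2\}$ no later than it hits $E$. Then $\psi_j(\zeta)\lesssim G_k/G_j$ whenever $|\zeta-z|\le8\rho_k$.*

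*(c) If $[x-s,x+s]\subset E$ and $|\zeta-x|\le s$, then $G(\zeta)\lesssim(|\zeta-x|/s)\max_{\mathbb D(x,s)}G$.*

*Proof.* (a) Up to an additive constant, $G(\zeta)$ is the average of $\log|\zeta-x|$ under the equilibrium measure of $E$. This gives the two pointwise inequalities. It also shows that $G$ is increasing and concave to the right of $E$, where it is nonnegative. The final estimates follow from $[1-\Delta,1]\subset E\subset[-1/4,1+\Delta/8]$.

(b) For $j\le k+4$, the claim follows from (a). Otherwise, use polar coordinates about $z$ in the disc of radius $\rho_j/2$. The set $E$ lies on the ray $\theta=\pi$.

The function $1-\psi_j$ is a Green potential in this disc of a positive measure on that ray. The Green's function of the disc with a pole on the ray increases with $|\theta|$ on each concentric circle. Hence $\psi_j(\zeta)\le\psi_j(\zeta')$, where $\zeta'=z+|\zeta-z|$.

Consider paths from $\zeta'$ that avoid $E$. Their exit density is the Poisson kernel at $\zeta'$ minus a positive combination of Poisson kernels at points of $E$. This density decreases with $|\theta|$. So at least a third of its mass lies in $|\theta|\le\pi/3$, where $G\ge G(z+\rho_j/4)$.

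Therefore $G(\zeta')\ge\frac13\psi_j(\zeta')G(z+\rho_j/4)$, and (a) completes the proof.

(c) Apply the maximum principle in each half-disc. The harmonic measure of the circular arc is $O(|\zeta-x|/s)$. ∎

**Lemma A.2.** *Let $q$ be admissible and $m=kK$.*

*(a) Elements of $\mathcal H_1$ are analytic on $\{|q|>1\}$, and point evaluations there are continuous. Each $\mathcal H_{j+1}$ has codimension one in $\mathcal H_j$. Also $\mathcal H_{j+K}=\mathcal H_j/q$, $\lambda\mathcal H_{j+1}\subset\mathcal H_j$, and $\mathcal H_j/(\lambda-x)\subset\mathcal H_{j+1}$ for $x\in\Omega$. The $e_j$ form an orthonormal basis of $\mathcal H_1$, with $h_{t,t+1}\ne0$ and $\mathcal K>0$.*

*(b) We have $\sum_{t\le m}|e_t|^2=k$, $\mu$-almost everywhere.*

*(c) Let $0<\chi\le1$ be continuous on $\{|q|=1\}$. Define $y^*\Sigma y$ as the minimum of $\int\chi^2|f|^2d\mu$ over all $f\in\mathcal H_1$ whose first $m$ coefficients are $y$. Then $\Sigma\preceq I$ and $\log\det\Sigma=2k\int\log\chi\,d\mu$.*

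*Proof.* (a) Consider the functions $\lambda^{K-i}/q^t$ with $1\le i\le K$ and $t\ge1$. Exactly one of them vanishes to each positive order at infinity.

The roots of $q=e^{i\theta}$ are simple, so their Vandermonde matrices are uniformly invertible by compactness. Parseval's identity in $\theta$ shows that these functions form a Riesz basis of $\mathcal H_1$. Expansions in this basis converge locally uniformly on $\{|q|>1\}$.

The inclusions follow from polynomial division and the expansion

$$\frac1{\lambda-x}=\frac{q(\lambda)-q(x)}{\lambda-x}\sum_{t\ge0}\frac{q(x)^t}{q(\lambda)^{t+1}} .$$

Division by $q$ is an isometry, so we may take $e_{j+K}=e_j/q$. Each $e_j$ vanishes to order exactly $j$, so $h_{t,t+1}\ne0$. If $\mathcal K$ were zero, then all of $\mathcal H_1$ would vanish at $z$. This is false for $1/q$.

(b) Let $U(\theta)$ be the $K\times K$ matrix of values of $e_1,\dots,e_K$ at the roots of $q=e^{i\theta}$. The functions $e_i/q^t$ are orthonormal, so $U^*U$ has the same Fourier coefficients as $I$. Hence $U$ is unitary almost everywhere and its rows have norm one. Sum over the $k$ periods.

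(c) Taking $f=\sum_{t\le m}y_te_t$ shows that $\Sigma\preceq I$.

Group the coefficients of $f$ into blocks of length $K$, and form their power series $\mathbf f$ in the variable $e^{-i\theta}$. The weighted squared norm of $f$ is the mean of $\mathbf f^*\mathbf W\mathbf f$, where $\mathbf W=U^*\operatorname{diag}(\chi^2)U$.

We use the factorization theorem of Wiener and Masani (1957). A matrix weight that is bounded and uniformly positive definite factors as $\mathbf W=\mathbf F^*\mathbf F$. Here $\mathbf F$ and $\mathbf F^{-1}$ are bounded and analytic in the disc, and $\log|\det\mathbf F(0)|^2$ is the mean of $\log\det\mathbf W$.

The minimum defining $\Sigma$ is therefore the squared norm of the first $k$ coefficients of $\mathbf{Ff}$. These depend on $y$ through a block triangular matrix with $k$ diagonal blocks $\mathbf F(0)$. Thus $\det\Sigma=|\det\mathbf F(0)|^{2k}$. Finally, the mean of $\log\det\mathbf W$ is $2\int\log\chi\,d\mu$. ∎

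The rotation argument below follows the reduction to Krylov methods of Chewi et al. (2023). The Gaussian conditioning is of the kind used by Simchowitz et al. (2018).

**Lemma A.3.** *Let $d>2T+1$. Run any algorithm with at most $D$ iterations and $T$ products on a Haar rotation of (7). On an enlarged probability space, the representation (8) holds with the properties stated there.*

*Proof.* We may assume that there are exactly $T$ products, and that the vectors submitted to each fixed index are orthonormal. Let $(i_t,v_t)$ be the queries in the original coordinates.

Reveal the rotation only as needed. Suppose that a query or the output has a component outside the revealed subspace. Its direction in the original coordinates is uniform on the unit sphere of the unrevealed subspace. Generate it by projecting and normalizing a fresh $g'_t\sim N(0,I/d)$. Draw one such vector for every query and one for the output. The rotated answers are generated in the same way from independent randomness.

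In each iteration, process all queries before any answer. Then each query lies in the span of the $g'_j$ and the answers of earlier iterations. The output lies in the span of the $g'_j$ and all answers. Condition on the $g'_j$, the remaining randomness for the rotation, and the algorithm's seed.

Let $\varepsilon_i\in\mathbb R^n$ be the $i$-th coordinate vector minus $\mathbf 1/n$. For $\xi=(\xi^{(1)},\dots,\xi^{(n)})\in\mathbb R^n\otimes\mathbb R^d$, put $\mathcal W\xi=\sum_iW_i\xi^{(i)}$. The $t$-th answer is

$$Cv_t+\frac\sigma5\,\mathcal W(\varepsilon_{i_t}\otimes v_t).$$

Gram–Schmidt gives $\varepsilon_{i_t}\otimes v_t=\sum_{j\le t}V'_{jt}\xi_j$. The $\xi_j$ are orthonormal or zero, and a zero $\xi_j$ has a zero row in $V'$. By the choice of queries,

$$(V'^TV')_{jt}=\Big(\mathbf 1_{i_j=i_t}-\frac1n\Big)v_j^Tv_t=\mathbf 1_{j=t}-\frac1nv_j^Tv_t .$$

For fixed arguments, the covariance of $a^T\mathcal W\xi$ and $a'^T\mathcal W\xi'$ is

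$$\frac2d\Big(\langle a,a'\rangle\langle\xi,\xi'\rangle+\sum_i\langle a,\xi'^{(i)}\rangle\langle a',\xi^{(i)}\rangle\Big).$$

Take $\xi=\xi_t$, $\xi'=\xi_j$ with $j\le t$, and $a\perp v_1,\dots,v_t$. The second term vanishes, and for $j<t$ so does the first.

Successive Gaussian conditioning now shows the following when $\xi_t\ne0$. Given the past, the part of $\mathcal W\xi_t/\sqrt2$ orthogonal to $v_1,\dots,v_t$ is a centered Gaussian with covariance $I/d$ on that subspace. Complete it with an independent Gaussian to a vector $g_t\sim N(0,I/d)$. If $\xi_t=0$, draw $g_t$ afresh. All the $g_t$ and $g'_t$ are then independent.

Modulo $\operatorname{span}(v_1,\dots,v_t)$, the $t$-th answer equals

$$y_t=Cv_t+s\sum_{j\le t}V'_{jt}g_j .$$

By induction over iterations, the span statements above remain true with the $y_t$ in place of the answers. Set

$$\Gamma=[g'_1,\dots,g'_{T+1},g_1,\dots,g_T],\qquad Y=[sg'_1,\dots,sg'_{T+1},y_1,\dots,y_T],$$

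$$Q=[0,\dots,0,v_1,\dots,v_T],\qquad V=\operatorname{diag}(I,V').$$

Let $N$ express each $v_t$ through the first $T+1$ columns of $Y$ and the columns from earlier iterations, and let the first $T+1$ columns of $N$ be zero. Then $N$ is strictly upper triangular, $N^{D+1}=0$, and (8) follows. ∎
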